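# On the number of integrators needed to obtain a control contraction metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a dynamic extension must be before a nonlinear system admits a control contraction metric (CCM). We construct systems with five states, two inputs, a constant input matrix and a polynomial drift of degree five, depending on a parameter $\sigma>1$. For non-integer $\sigma$, the least dimension of an endogenous extension with a CCM is exactly $2\lfloor\sigma\rfloor+1$. For even integer $\sigma$, no such extension exists. The lower bound assumes neither uniform bounds on the metric nor a positive rate. The metric attaining it has any prescribed rate and is constant in suitable global coordinates, but cannot be uniformly bounded in the original ones. We also show that local exponential tracking of bounded references needs only about half as many derivatives as the metric does.

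## 1 Introduction

A tracking controller is most useful when it need not be redesigned for each reference. Contraction analysis [1] suits this goal, because it compares neighbouring solutions without singling one out. Its constructive counterpart is the control contraction metric (CCM) of Manchester and Slotine [2]. The CCM condition is convex, is preserved by changes of coordinates and regular static feedback, and holds for all feedback linearizable systems.

It is natural to ask what dynamic feedback adds. For feedback linearization it adds nothing when there is a single input [4]. With two inputs, the number of input integrators that need to be tried is bounded in terms of the state dimension [5], although the analogous bound fails for observer error linearization [6]. For CCMs the question was raised by Yi, Wang and Manchester [3]. Their Proposition 2 shows that adjoining integrators $\dot x_c=u_{\tt I}$ to the plant does not relax the CCM condition. Their Remarks 4 and 5 propose a wider invariance, including the claim that a system linearizable by dynamic extension already has a CCM.

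We show that invariance fails for endogenous extensions, and that it cannot be replaced by a bound on their size in terms of dimension and degree. To our knowledge, no lower bound of this kind was known for CCMs. There are three contributions.

1. For a family $\Sigma_\sigma$ of fixed dimension and degree, we compute the least dimension of an endogenous extension with a CCM. It is $2\lfloor\sigma\rfloor+1$ for non-integer $\sigma>1$, and infinite for even integer $\sigma$. CCMs are understood in the coordinate-free sense, without uniform bounds.
2. For non-integer $\sigma>2$, we find how many bounded derivatives of the reference input guarantee local exponential tracking of bounded references of $\Sigma_\sigma$. The answer is $\lfloor\sigma\rfloor-1$.
3. For each $n\ge4$, we give an $n$-state system that is globally linearizable with $n-3$ integrators, and for which no smaller endogenous extension has a CCM. This disproves the claim in [3, Remark 5].

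The construction uses an implicit differential equation whose solutions have finite smoothness, determined by a coefficient. This phenomenon and its resonances are known; see Seiler and Seiß [7]. Our task is to determine its exact cost for a contraction certificate.

Section 2 fixes the definitions, and Section 3 proves the matching bounds. Section 4 treats tracking and uniform bounds. Section 5 contains examples, and Section 6 lists open questions.

**Notations.** Mappings are $C^\infty$ and globally defined unless stated otherwise. The independent variables $y_0,y_1,\dots$ represent a scalar signal and its derivatives, and a choice of their values is a *jet*. A function has *order at most $r$* if it depends only on $y_0,\dots,y_r$. The total derivative is $D=\sum_i y_{i+1}\,\partial/\partial y_i$. If $w$ has order at most $r$, then $Dw$ is affine in $y_{r+1}$ with coefficient $\partial w/\partial y_r$. We write $\partial_FW$ for the derivative of a matrix $W$ along a vector field $F$.

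## 2 Preliminary

Consider the plant
$$\dot x=f(x)+B(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
We use a weak version of the dual CCM condition of [2].

**Definition 1.** For a system $\dot\chi=F(\chi,v)$, let $A=\partial F/\partial\chi$. A symmetric positive definite matrix $M(\chi)$ is a *CCM with rate* $\lambda\ge0$ if $W=M^{-1}$ satisfies, for all $\chi,v,p$,
$$p^\top\frac{\partial F}{\partial v}=0\quad\Longrightarrow\quad p^\top\big(-\partial_FW+AW+WA^\top+2\lambda W\big)p\le0. \tag{2}$$

This condition does not depend on the coordinates. It is implied by condition C1 of [3], which also requires a strict inequality, uniform upper and lower bounds on $M$, and input vector fields that preserve $M$.

**Definition 2.** A *dynamic extension of dimension* $\nu\ge0$ is the interconnection of (1) with
$$u=\alpha(x,\xi,v),\qquad \dot\xi=\eta(x,\xi,v),\qquad \xi\in\mathbb R^\nu,\quad v\in\mathbb R^m. \tag{3}$$
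It is *endogenous* if there are an integer $r$ and mappings $\Phi,\Psi$ such that, for every smooth solution $(x,u)$ of (1) on an interval, the signals
$$\xi=\Phi(x,u,\dots,u^{(r)}),\qquad v=\Psi(x,u,\dots,u^{(r)})$$
satisfy (3).

Thus every smooth reference of the plant lifts to a reference of the extension, computed from finitely many derivatives. The class includes chains of input integrators and all globally defined endogenous feedbacks in the sense of [8].

**Problem Formulation.** Determine the least dimension $N$ of an endogenous extension of (1) that admits a CCM. We put $N=\infty$ if there is none.

*Remark 1.* Some restriction on (3) is needed for the question to be meaningful. The unstable system $\dot x=x$, extended by a clock $\dot\tau=1$, satisfies (2) with $M=e^{-4\tau}I$ and $\lambda=1$. Definition 2 excludes such clocks.

**Lemma 1.** For an endogenous extension of dimension $\nu$, the mapping $\Phi$ depends only on $x,u,\dots,u^{(\nu-1)}$.

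*Proof.* Every finite list $(x,u,\dot u,\dots)$ is attained by a smooth local solution. Identities along solutions are therefore identities in these variables.

Suppose that $\Phi$ does not depend on $x$ alone, and let $u^{(r)}$ be the highest derivative on which it depends. Choose a component $\Phi_i$ and a point where $\partial\Phi_i/\partial u^{(r)}\ne0$. The $j$-th time derivative $\Phi_i^{(j)}$ involves no derivative beyond $u^{(r+j)}$, and
$$\partial\Phi_i^{(j)}/\partial u^{(r+j)}=\partial\Phi_i/\partial u^{(r)}.$$
Hence the $n+mr+r+1$ scalar functions
$$x,\ u,\dots,u^{(r-1)},\ \Phi_i,\dots,\Phi_i^{(r)}$$
have independent differentials at that point. Differentiating (3) expresses all of them smoothly through the $n+\nu+mr$ functions $x,\Phi,\Psi,\dots,\Psi^{(r-1)}$. Thus $r+1\le\nu$. ∎

## 3 Main Results on Dynamic Extension

### 3.1 A One-Parameter Family

For $\sigma>1$, let $\Sigma_\sigma$ be the system with state $x=(y_0,y_1,y_2,z_1,z_2)$ given by
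$$\begin{aligned}
&\dot y_0=y_1,\qquad \dot y_1=y_2,\qquad \dot y_2=u_1,\\
&\dot z_1=a\,z_1+(g^2+z_1^2+z_2^2)\,z_2,\qquad \dot z_2=u_2,
\end{aligned} \tag{4}$$
where
$$a=1-y_0^2,\qquad g=\sigma(1-y_1^2)+2y_0y_2.$$
Throughout, $k=\lfloor\sigma\rfloor$.

**Proposition 1.** If $\sigma>1$ is not an integer, then $N(\Sigma_\sigma)=2k+1$. More precisely:

**P1)** No endogenous extension of dimension at most $2k$ admits a CCM, even with rate zero.

**P2)** Place $2k+1$ integrators in front of $u_1$, and let $\lambda>0$. After a global change of coordinates and a regular static feedback, the extended system has a constant input matrix and a constant CCM $M$ with rate $\lambda$. In the new state $\chi$ and input $v$, one linear feedback $v=v_d+K(\chi-\chi_d)$ gives
$$|\chi(t)-\chi_d(t)|_M\le e^{-\lambda t}|\chi(0)-\chi_d(0)|_M \tag{5}$$
for every forward complete reference $(\chi_d,v_d)$ and every initial state.

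If $\sigma$ is an even integer, then $N(\Sigma_\sigma)=\infty$.

The linearization of the $z_1$-equation loses its control exactly where $z=0$ and $g=0$. There the metric alone must offset the growth rate $a$. Both halves of the proof accordingly concern the scalar inequality
$$Dw\ge a+\mu\qquad\text{at every jet with } g=0. \tag{6}$$
For non-integer $\sigma$ and any $\mu\ge0$, we will see that the least order of a solution $w$ is $2k+2$.

### 3.2 Fewer Integrators Do Not Suffice

We first describe the reference that causes the obstruction. Let $\phi$ solve
$$\ddot\phi=-\sigma\,\mathrm{sgn}(\phi)\,|2\phi|^{\sigma-1},\qquad \phi(0)=0,\quad\dot\phi(0)=1. \tag{7}$$
It travels along the closed curve $\dot\phi^2+|2\phi|^\sigma=1$, which contains no equilibrium. So $\phi$ is periodic, its zeros are simple, and along it
$$g=\sigma|2\phi|^\sigma+2\phi\ddot\phi=0,\qquad a\ge\tfrac34.$$
Away from its zeros, $\phi$ is smooth. For non-integer $\sigma$, the right side of (7) is a $C^{k-1}$ function of $\phi$, so $\phi\in C^{k+1}(\mathbb R)$. For even integer $\sigma$ it is a polynomial, so $\phi\in C^\infty(\mathbb R)$.

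**Lemma 2.** If an endogenous extension of $\Sigma_\sigma$ of dimension $\nu$ has a CCM, then (6) with $\mu=0$ has a solution of order at most $\nu+1$.

*Proof.* Every smooth signal $y_0(t)$ defines a solution of (4) with $z=0$ and $u=(y_3,0)$. Evaluate the $(z_1,z_1)$ and $(z_1,z_2)$ entries of $W$ on the lifts of these solutions. By Lemma 1, we obtain functions $W_{11}>0$ and $W_{12}$ of order at most $\nu+2$.

The right side of the $z_1$-equation contains neither $\xi$ nor $v$, and its differential at $z=0$ is $a\,dz_1+g^2dz_2$. Taking $p=dz_1$ in (2) gives, at every jet,
$$DW_{11}\ge2aW_{11}+2g^2W_{12}. \tag{8}$$
The left side is affine in $y_{\nu+3}$, while the right side does not contain that variable. Hence $\partial W_{11}/\partial y_{\nu+2}=0$. The function $w=\frac12\log W_{11}$ has the required properties. ∎

*Proof of P1 and of the even case.* Let $w$ be given by Lemma 2. If $\sigma$ is an even integer, then $w$ evaluated along $\phi$ is smooth and periodic, with derivative at least $3/4$. This is impossible for any $\nu$.

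Now let $\sigma$ be non-integer and $\nu\le2k$, so that $w$ has order at most $2k+1$. We show that, along $\phi$, the function $w$ ignores all derivatives above order $k+1$. For times with $\phi(t)\neq0$, and for $2\le j\le k+1$, put
$$\omega_j(t,y_{j+1},\dots,y_{2k+1})=w\big(\phi(t),\dots,\phi^{(j)}(t),y_{j+1},\dots,y_{2k+1}\big).$$
All these jets satisfy $g=0$. We claim that
$$\omega_j\text{ does not depend on } y_i \text{ for } i>2k+2-j. \tag{9}$$

On $\{g=0\}$, the function $Dw$ is affine in $y_{2k+2}$ and is at least $a$. Thus $\partial w/\partial y_{2k+1}=0$ there, which proves (9) for $j=2$.

Assume (9) for some $j\le k$, and let $\ell=2k+2-j\ge j+2$. At any jet with $y_i=\phi^{(i)}(t)$ for $i\le j+1$, the chain rule gives
$$a\le Dw=\frac{\partial\omega_j}{\partial t}+\sum_{i=j+1}^{\ell}y_{i+1}\frac{\partial\omega_j}{\partial y_i}.$$
The free variable $y_{\ell+1}$ occurs only as the factor in the last term. Hence $\partial\omega_j/\partial y_\ell=0$ whenever $y_{j+1}=\phi^{(j+1)}(t)$. Since $\ell\ge j+2$, this says that $\omega_{j+1}$ is independent of $y_\ell$, and (9) follows.

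By (9) with $j=k+1$, the value of $w$ along $\phi$ is, away from the zeros of $\phi$,
$$\omega(t)=w\big(\phi(t),\dots,\phi^{(k+1)}(t),0,\dots,0\big).$$
Because $\phi\in C^{k+1}$, the function $\omega$ is continuous and periodic on all of $\mathbb R$. Yet $\dot\omega=Dw\ge3/4$ except at finitely many times in each period, a contradiction. ∎

### 3.3 Solving the Scalar Inequality

For the rest of Section 3, $\sigma$ is not an integer. The derivative $\phi^{(k+2)}$ is then unbounded near the zeros of $\phi$, and we exploit this.

**Lemma 3.** For every $\mu\ge0$ there is a polynomial $w_0$, of order at most $k+2$ and divisible by $y_0$, such that $\dot w_0\ge a+\mu+1$ along every solution of the differential equation $g=0$ on which $y_0\ne0$.

*Proof.* Define polynomials $s_j$, of order at most $j+1$, by
$$s_1=-\frac{2y_2}{\sigma},\qquad s_{j+1}=s_1s_j+\frac{y_1Ds_j}{\sigma-j}\quad(1\le j\le k). \tag{10}$$
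Let $h=1-y_1^2$. Along a solution as in the statement, $s_1=h/y_0$ and $\dot h=\sigma y_1h/y_0$. If $s_j=h/y_0^j$, then $\dot s_j=(\sigma-j)y_1h/y_0^{j+1}$, and
$$s_{j+1}=(h+y_1^2)\,h/y_0^{j+1}=h/y_0^{j+1}.$$
With $s=s_{k+1}$ and $\epsilon=k+1-\sigma>0$, we therefore have
$$s=h/y_0^{k+1},\qquad y_0\dot s=-\epsilon y_1s.$$

Choose an integer $l$ with $2l\epsilon\ge1+\sigma/2$, and set
$$w_0=y_0y_1\big(L-Cs^{2l}\big),\qquad L=2(\mu+2),$$
with $C>0$ to be chosen. Using $y_0y_2=-\sigma h/2$, we find
$$\begin{aligned}
\dot w_0&=L\Big[1-\big(1+\tfrac\sigma2\big)h\Big]+Cs^{2l}\Big[\tfrac\sigma2+\big(2l\epsilon-1-\tfrac\sigma2\big)y_1^2\Big]\\
&\ge L\Big[1-\big(1+\tfrac\sigma2\big)h\Big]+\tfrac\sigma2Cs^{2l}.
\end{aligned}$$
We need this to be at least $\mu+2-y_0^2$. Put $h_0=1/(2+\sigma)$ and $\rho=(\mu+2+L\sigma/2)^{1/2}$. Since $h\le1$, the first term is always at least $-L\sigma/2=\mu+2-\rho^2$. There are three cases.

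- If $|y_0|\ge\rho$, this bound suffices.
- If $h\le h_0$, the first term is at least $L/2=\mu+2$.
- Otherwise $|s|\ge h_0/\rho^{k+1}$, and it suffices to choose $C$ with $\frac\sigma2C(h_0/\rho^{k+1})^{2l}\ge\rho^2$. ∎

Lemma 3 concerns signals that stay in $\{g=0\}$, whereas (6) must also hold for signals that cross this set. Integration by parts closes the gap at the cost of $k$ more derivatives.

**Lemma 4.** For every $\mu\ge0$, inequality (6) has a polynomial solution of order at most $2k+2$.

*Proof.* The Leibniz rule shows that $D^jg$ has order at most $j+2$, and that
$$\frac{\partial D^jg}{\partial y_{j+2}}=2y_0,\qquad \frac{\partial D^jg}{\partial y_{j+1}}=2(j-\sigma)y_1\qquad(j\ge0). \tag{11}$$
Work in the variables $y_0,\dots,y_{k+3}$, and let $Z=\{g=Dg=\dots=D^kg=0\}$. With $w_0$ from Lemma 3, write $\partial w_0/\partial y_{k+2}=2y_0R_0$, where $R_0$ is a polynomial. Put $w_1=w_0-R_0D^kg$. We first prove that
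$$Dw_1\ge a+\mu+1\quad\text{on } Z. \tag{12}$$

On $Z$ we have $Dw_1=Dw_0-R_0D^{k+1}g$, which is independent of $y_{k+3}$ by (11). At a point of $Z$ with $y_0\ne0$, we may therefore change $y_{k+3}$ so that $D^{k+1}g=0$. The resulting point is the jet of a local solution of $g=0$, because the equations $D^jg=0$ successively determine $y_2,\dots,y_{k+3}$ from $y_0,y_1$. Lemma 3 gives (12) there.

At a point of $Z$ with $y_0=0$, we have $y_1=\pm1$. By (11), the Jacobian of $(g,\dots,D^kg)$ with respect to $(y_1,\dots,y_{k+1})$ is triangular at this point, with nonzero diagonal. The implicit function theorem makes $y_0$ one of the local coordinates on $Z$. So the point is a limit of points of $Z$ with $y_0\ne0$, and (12) follows by continuity.

Next let $Q=\sum_{j=1}^k(D^jg)^2$. By (12), $Q>0$ on the closed semialgebraic set
$$S=\{g=0,\ Dw_1\le a+\mu\}.$$
A continuous semialgebraic function on a closed semialgebraic set is bounded by a polynomial $\Gamma=c(1+|y|^2)^d$ with $c>0$ [9, Proposition 2.6.2]. Applying this to $(a+\mu-Dw_1)/Q$ on $S$, we get
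$$Dw_1+\Gamma Q\ge a+\mu\quad\text{on }\{g=0\}.$$

Finally, let $R_j=\Gamma D^jg$ for $1\le j\le k$, and define
$$w=w_1+\sum_{j=1}^k\sum_{i=0}^{j-1}(-1)^i\,D^iR_j\;D^{j-1-i}g.$$
The total derivative of the inner sum telescopes to $R_jD^jg+(-1)^{j-1}g\,D^jR_j$. Thus $Dw=Dw_1+\Gamma Q$ on $\{g=0\}$, which proves (6). Each $R_j$ has order at most $k+3$ and is differentiated at most $k-1$ times, so $w$ has order at most $2k+2$. ∎

### 3.4 The Controller Design

We now turn $w$ into a constant metric. Exact linearization of the $z$-subsystem is singular where $z=0$ and $g=0$. As in approximate linearization [10], we use nearby regular coordinates instead. Inequality (6) lets us control the resulting error globally.

*Proof of P2.* The lengthened chain has state $Y=(y_0,\dots,y_{2k+3})$ and linear controllable dynamics $\dot Y=A_0Y+b_0v_1$. Take $\mu=\lambda+4$ and $w$ from Lemma 4. Both $w$ and $Dw$ are functions of $Y$.

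*Step 1: rescaling.* With $\zeta_1=e^{-w}z_1$ we have $\dot\zeta_1=-\mu\zeta_1+G(Y,\zeta_1,z_2)$, where
$$G=(a+\mu-Dw)\zeta_1+e^{-w}(g^2+z_2^2)z_2+e^{w}\zeta_1^2z_2.$$
Writing partial derivatives as subscripts,
$$G_{z_2}=e^{-w}(g^2+3z_2^2)+e^w\zeta_1^2\ge0.$$
This vanishes only where $g=\zeta_1=z_2=0$. At such points $G_Y=0$, and $G_{\zeta_1}\le0$ by (6). So the continuous function
$$E=|G_Y|+\max\{G_{\zeta_1},0\}$$
vanishes wherever $G_{z_2}$ does.

*Step 2: regularization.* Let $(\pi_i)_{i\ge1}$ be a locally finite smooth partition of unity, with compact supports, in the variables $(Y,\zeta_1,z_2)$. Put $\psi_i=\int_0^{z_2}\pi_i(Y,\zeta_1,\tau)\,d\tau$. Choose $c_i>0$ so small that
$$c_i|\nabla_{(Y,\zeta_1)}\psi_i|\le2^{-i}\ \text{ everywhere},\qquad c_i(E-1)\le G_{z_2}\ \text{ on }\operatorname{supp}\pi_i.$$
The second condition can be met because $G_{z_2}>0$ on the compact set $\operatorname{supp}\pi_i\cap\{E\ge1\}$.

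On each box centred at the origin, the sum $\psi=\sum_ic_i\psi_i$ has finitely many nonzero terms. It is therefore smooth, and
$$\psi_{z_2}>0,\qquad|\psi_Y|\le1,\qquad|\psi_{\zeta_1}|\le1,\qquad\psi_{z_2}(E-1)\le G_{z_2}.$$
With $\theta=\psi_{z_2}/(G_{z_2}+\psi_{z_2})\in(0,1]$, the last inequality reads $\theta E\le1$.

*Step 3: new coordinates.* Let $\zeta_2=G+\psi$. As a function of $z_2$, it has positive derivative and maps $\mathbb R$ onto $\mathbb R$. Hence $\chi=(Y,\zeta_1,\zeta_2)$ is a global coordinate system. The derivative $\dot\zeta_2$ is affine in $(v_1,u_2)$, and its coefficient of $u_2$ is positive. So $v_2:=\dot\zeta_2$ defines a regular static feedback, and the system becomes
$$\dot Y=A_0Y+b_0v_1,\qquad\dot\zeta_1=H(Y,\zeta_1,\zeta_2),\qquad\dot\zeta_2=v_2.$$
Implicit differentiation of $\zeta_2=G+\psi$ gives
$$H_Y=\theta G_Y-(1-\theta)\psi_Y,\qquad H_{\zeta_1}=-\mu+\theta G_{\zeta_1}-(1-\theta)\psi_{\zeta_1},\qquad H_{\zeta_2}=1-\theta.$$
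Consequently, on the whole state space,
$$|H_Y|\le2,\qquad H_{\zeta_1}\le-\lambda-2,\qquad|H_{\zeta_2}|\le1. \tag{13}$$

*Step 4: feedback.* Choose $K_0$ and $P\ge I$ with
$$P(A_0+b_0K_0)+(A_0+b_0K_0)^\top P\le-2(\lambda+1)P.$$
Set $M=\operatorname{diag}(P,1,1)$ and
$$v_1=v_{d,1}+K_0(Y-Y_d),\qquad v_2=v_{d,2}-(\lambda+1)(\zeta_2-\zeta_{d,2}).$$
Let $e=(e_Y,e_1,e_2)$ be the difference of two closed-loop solutions. Integrating (13) along the segment between them yields
$$\begin{aligned}
\tfrac12\tfrac{d}{dt}|e|_M^2&\le-(\lambda+1)\big(|e_Y|_P^2+e_2^2\big)-(\lambda+2)e_1^2+2|e_1||e_Y|+|e_1||e_2|\\
&\le-\lambda|e|_M^2.
\end{aligned}$$
The reference is itself a closed-loop solution, so all solutions are forward complete and (5) holds. The same estimate for the variational equation gives (2). This completes the proof of Proposition 1. ∎

*Remark 2.* In the coordinates $\chi$, the extension satisfies condition C1 of [3] in full, and $|e|_M^2$ is a quadratic incremental Lyapunov function. If $x_d$ and $u_{d,1},\dots,u_{d,1}^{(2k)}$ are bounded, then so is $\chi_d$. The inverse coordinate change is Lipschitz on compact sets, so $x-x_d$ then decays exponentially from every initial state.

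## 4 Further Results

### 4.1 Smoothness Needed for Tracking

The smoothness of admissible inputs is known to affect local controllability [11]. For $\Sigma_\sigma$ it also decides whether exponential tracking is possible, whatever the design method.

**Proposition 2.** Let $\sigma>2$ be non-integer.

1. There is a periodic reference with $u_d\in C^{k-2}$ and the following property. For every $R\ge1$, there are initial states arbitrarily close to $x_d(0)$ from which no input achieves $|x(t)-x_d(t)|\le R|x(0)-x_d(0)|$ for all $t\ge0$.
2. Let a reference have bounded $x_d$ and continuous $u_d$. Suppose that $u_{d,1}\in C^{k-1}$, with bounded derivatives of orders $0,\dots,k-1$. Then a polynomial feedback $u=u_d+\beta(x,x_d)$ makes this reference locally exponentially stable.

*Proof.* For the first claim, take $x_d=(\phi,\dot\phi,\ddot\phi,0,0)$ and $u_d=(\phi^{(3)},0)$. Perturb only $z_1(0)$, to the value $\varepsilon>0$, and suppose that the error never exceeds $R\varepsilon$. Then $g$ and $z$ are $O(\varepsilon)$ uniformly in time. For small $\varepsilon$ we also have $a\ge1/2$, so
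$$\dot z_1\ge z_1/2-O(\varepsilon^3)\ge\varepsilon/4\qquad\text{whenever } z_1\ge\varepsilon.$$
Thus $z_1$ is unbounded, a contradiction.

For the second claim, the derivatives of $y_{d,0}$ up to order $k+2$ are bounded by some $R$. Take $w_0$ from Lemma 3 with $\mu=1$. Let $c$ bound $|w_0|$ on $[-R,R]^{k+3}$, and fix $T>2c$. We show that there is $\kappa\ge1$ such that, along the reference,
$$\int_t^{t+T}(a-\kappa g^2)\,d\tau\le-T\qquad\text{for all } t\ge0. \tag{14}$$

Otherwise, since $a\le1$, there are intervals of length $T$ on which $\int a>-T$ and $\int g^2\to0$. By the Arzelà–Ascoli theorem, a subsequence of the corresponding shifts of $y_{d,0}$ converges in $C^{k+1}[0,T]$. The limit $y$ solves $g=0$, satisfies $\int_0^Ta\ge-T$, and has an $R$-Lipschitz derivative $y^{(k+1)}$.

This limit has finitely many zeros, since $\dot y=\pm1$ at each. Between them it is smooth, with $|y^{(k+2)}|\le R$, so $|w_0|\le c$ and $\dot w_0\ge a+2$. As $w_0$ is divisible by $y_0$, it extends continuously across the zeros. Integration gives $\int_0^Ta\le2c-2T<-T$, and this contradiction proves (14).

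Write $e=x-x_d=(e_y,e_{z_1},e_{z_2})$ and $\varrho=e_{z_2}+\kappa e_{z_1}$. Let $f_4$ be the right side of the $z_1$-equation. Stabilize $e_y$ by linear feedback in $u_1$, and set
$$u_2=u_{d,2}-\kappa\big(f_4(x)-f_4(x_d)\big)-\varrho,$$
so that $\dot\varrho=-\varrho$. In the coordinates $(e_y,\varrho,e_{z_1})$, the linearized error system is block triangular with bounded coefficients. Its last diagonal entry, evaluated along the reference, is
$$a+2z_1z_2-\kappa(g^2+z_1^2+3z_2^2)\le a-\kappa g^2.$$
By (14) and $a\le1$, the linearization is uniformly exponentially stable. The error dynamics are polynomial in $e$ with bounded coefficients, so Lyapunov's indirect method [12, Theorem 4.13] gives local exponential stability. ∎

*Remark 3.* With $k-1$ integrators in front of $u_1$, a reference generator with bounded states and bounded continuous inputs already produces only locally trackable references. A CCM first appears at $2k+1$ integrators.

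### 4.2 Where Invariance Survives

The change of coordinates in P2 cannot be dispensed with.

**Proposition 3.** For any $\sigma>1$, no endogenous extension of $\Sigma_\sigma$ has a CCM satisfying $a_1I\le M\le a_2I$, with $a_1,a_2>0$, in the coordinates $(x,\xi)$.

*Proof.* Such bounds and (8) would give $\frac12D\log W_{11}\ge a-cg^2$ for a constant $c$. Hence $\int(a-cg^2)\le0$ over a period of every smooth periodic signal. The mollifications of $\phi$ are periodic and converge to $\phi$ in $C^2$. In the limit we obtain $\int a\le0$ along $\phi$, which contradicts $a\ge3/4$. ∎

*Remark 4.* It matters that $u_2$ is not integrated. Suppose that $\dot x=f+Bu$, $\dot u=v$ has a CCM. We follow the block argument of [3, Proposition 2] and take $p=(p_x,0)$ in (2). The inequality is affine in $v$, so the block $W_{xx}$ is independent of $u$. Restricting to $p_x^\top B=0$ shows that $W_{xx}^{-1}$ is a CCM for the plant. In particular, a chain of integrators never helps a single-input plant. Our results do not contradict [3, Proposition 2], and they do not address the radially unbounded compensators of [3, Remark 4].

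## 5 Examples

### 5.1 Particular Parameter Values

For $\sigma=3/2$, the recursion (10) gives $s=\frac{16}{9}y_2^2-\frac83y_1y_3$, and exactly three integrators are needed. For $\sigma=2$, the obstructing reference is $\phi=\frac12\sin2t$, and no endogenous extension succeeds. For $\sigma=2^b+\frac12$ with $b\in\mathbb N$, the coefficients of (4) take $O(b)$ bits, while $N=2^{b+1}+1$.

### 5.2 Dynamically Linearizable Systems

For $q\ge3$, consider the system with $n=q+1$ states
$$\dot y_0=u_1,\qquad\dot z_1=y_0z_1+z_2,\qquad\dot z_i=z_{i+1}\ \ (2\le i<q),\qquad\dot z_q=u_2. \tag{15}$$

**Proposition 4.** With $n-3$ integrators in front of $u_1$, the system (15) is globally feedback linearizable. Moreover $N=n-3$, so (15) itself has no CCM.

*Proof.* Add the states $y_1,\dots,y_{q-2}$, with $\dot y_{q-2}=v_1$. For $1\le i<q$, the derivative $z_1^{(i)}$ equals $z_{i+1}$ plus a polynomial in $z_1,\dots,z_i,y_0,\dots,y_{i-1}$. Hence $(y_0,\dots,y_{q-2},z_1,\dots,z_1^{(q-1)})$ are global coordinates. Also, $z_1^{(q)}$ equals $u_2+z_1v_1$ plus a function of the state. The extension is therefore globally feedback linearizable, and has a CCM by [2, Corollary 1].

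Suppose that an endogenous extension of dimension at most $q-3$ has a CCM. Evaluate $W$ on the lifts of solutions with $z=0$ and $u_2=0$, and let $W^{[j]}$ be its block for $z_1,\dots,z_j$. By Lemma 1, $W^{[q]}$ has order at most $q-3$.

For $j<q$, condition (2) bounds $DW^{[j]}$ from below by a matrix depending only on $y_0$ and $W^{[j+1]}$. If $j\ge2$ and $W^{[j+1]}$ has order at most $j-2$, this bound is independent of $y_{j-1}$. Since $DW^{[j]}$ is affine in $y_{j-1}$, the block $W^{[j]}$ is then independent of $y_{j-2}$.

Descending from $j=q-1$ to $j=2$, we find that $W^{[2]}$ is constant. Condition (2) with $p=dz_1$ now gives $y_0W_{11}+W_{12}\le0$ for all real $y_0$. This is impossible, since $W_{11}>0$. ∎

## 6 Concluding Remarks

The dimension of an endogenous extension needed for a CCM can be finite and arbitrarily large, even with five states, two inputs and degree five. An unsuccessful search over extensions whose size is fixed by these three numbers therefore does not exclude a larger successful one.

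Three questions remain open here: 1) the value of $N(\Sigma_\sigma)$ for odd integer $\sigma$; 2) whether $N$ takes arbitrarily large finite values with fewer than five states; and 3) whether a non-endogenous extension of fixed dimension can reproduce all smooth references of $\Sigma_\sigma$ and carry a complete CCM.
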